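# Invisible Model Drift in Personalized Federated Learning: Does the Meta-Function Determine the Loss?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized federated learning replaces the loss $f$ of a device cluster by its meta-function $F(w)=f(w-\eta\nabla f(w))$. In the UAV-assisted framework of Wang et al., changes in $\nabla F$ also measure the model drift that decides which clusters are revisited. We ask whether the loss can change while this measure stays at zero. The answer has three parts: (i) in every dimension $d\ge2$, for every step size and all positive smoothness constants, there are two smooth losses with *different gradients and identical meta-functions*; (ii) for small step sizes, this is impossible in dimension one; and (iii) for small step sizes, the meta-gradient drift controls the gradient drift up to an explicit *dimension-free floor*. If only the gradient and Hessian are bounded, by $B$ and $L$, the largest invisible drift for $d\ge 2$ is $\Theta(\eta^2L^2B)$. If the Hessian also has a fixed Lipschitz constant, the optimal floor has order $\eta^4$, and the largest exactly invisible drift lies between orders $\eta^6$ and $\eta^4$.

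## I. Introduction

Conventional federated learning trains one model for all devices. Its personalized variant based on meta-learning [2], [3] trains an initialization $w$, which each participant adapts by one gradient step. Training then sees a participant's loss $f$ only through the meta-function $F$.

Wang et al. [1] extend this approach to device clusters with time-varying data, served by swarms of unmanned aerial vehicles (UAVs). There are fewer swarms than clusters, so the network must decide which clusters need a new model. For this purpose, [1, Definition 1] defines *model drift* as the largest squared change of the meta-gradient $\nabla F$. The model delivered to the devices, however, is $w-\eta\nabla f(w)$. We study whether the first quantity determines the second.

### A. Motivations and Applications

**Drift-aware scheduling:** If two losses share a meta-function, a cluster can move from one to the other with zero model drift. Its personalized model becomes outdated, yet no exact meta-gradient measurement, at any parameter, reveals the change.

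**Measuring heterogeneity:** Convergence analyses bound the dissimilarity of meta-gradients by that of gradients and Hessians [3], [1, Lemma 2]. A converse tells us when clusters that look alike during training also receive similar personalized models.

### B. Related Work

**Properties of the meta-function:** Smoothness, strong convexity and landscape properties have been transferred from $f$ to $F$ [3]–[6]. For quadratics, a Hessian eigenvalue $a$ becomes $a(1-\eta a)^2$ (see, e.g., [7]). This map is injective for $|\eta a|\le1/3$, which suggests that small steps lose no information. Likewise, the Moreau envelope used for personalization in [8] determines an $L$-smooth loss when $\eta L<1$, by Fenchel duality. Rafiei et al. [9] show that different pairs of support and query sets can give the same meta-gradient at one parameter. We use the same loss for adaptation and evaluation, and require equality at all parameters.

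**Determining a function from descent information:** A smooth convex function that is bounded below is determined, up to a constant, by the norm of its gradient [10]. This result has metric [11] and quantitative [12] extensions. These works use infinitesimal information, whereas $F$ involves a finite step. We know of no earlier uniqueness theorem or small-step counterexample for $f\mapsto F$ beyond quadratics.

**Techniques:** As in [12], we compare two functions along gradient-like curves. Our construction borrows fast oscillations and algebraic right inverses from Gromov [13], and the interplay of low and high norms from Moser [14].

### C. Outline and Summary of Contributions

- We prove a dimension-free bound on gradient drift in terms of meta-gradient drift. Its additive floor vanishes for $d=1$ and has the optimal order in $\eta$ for $d\ge2$ (Sec. III).
- We construct distinct losses with exactly equal meta-functions, for every step size and within the assumptions of [1] (Sec. IV).
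- We determine the largest invisible drift up to absolute constants over a range of parameters, and state the gap that remains outside it (Sec. IV-C).

## II. System Model

### A. Losses and Meta-Functions

For a step size $\eta>0$, the personalization map and meta-function of $f:\mathbb R^d\to\mathbb R$ are
$$T_f(w)=w-\eta\nabla f(w),\qquad F=f\circ T_f. \tag{1}$$
We let $f$ and $g$ be a cluster's losses before and after its data change, with meta-functions $F$ and $G$.

**Assumption 1** (Loss function characteristics). *The losses belong to the class $\mathcal F_d(B,L,\rho)$ of $C^2$ functions that are bounded below, satisfy $\|\nabla f\|\le B$ and $\|\nabla^2f\|\le L$, and have a $\rho$-Lipschitz Hessian.*

These are items 1–3 of [1, Assumption 1], where $\eta,L,\rho$ are written $\eta_1,\mu^{\mathsf G},\mu^{\mathsf H}$. The other items bound variances and hold whenever the loss of each datum lies in this class. We use the dimensionless parameters
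$$s=\eta L,\qquad \kappa=\eta^2\rho B.$$

### B. Metrics of Interest

**Definition 1** (Visible and invisible drift). *The meta-gradient drift and the gradient drift are*
$$\Delta=\sup_w\|\nabla F(w)-\nabla G(w)\|,\qquad \Gamma=\sup_w\|\nabla f(w)-\nabla g(w)\|.$$
*The largest invisible drift is $\Omega_d=\sup\{\Gamma: f,g\in\mathcal F_d(B,L,\rho),\ \Delta=0\}$.*

The model drift of [1] is $\Delta^2$, while $\eta\Gamma$ is the largest displacement of a personalized model. Since $\|\nabla F-\nabla f\|\le2sB$, the triangle inequality gives the baseline $\Gamma\le\Delta+4sB$.

## III. What the Meta-Gradient Drift Reveals

### A. Overview and Rationale

Perturbing $f$ by $h$ changes $F$, to first order, by $h\circ T_f-\eta(\nabla f\circ T_f)\cdot\nabla h$. Along a curve with velocity $\eta\nabla f\circ T_f$, the second term is a time derivative, and $T_f$ goes back roughly one unit of time. This leads to the delay operator
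$$\mathcal Lv(y)=v'(y)-v(y-1),$$
which is invertible on bounded functions. In one dimension, $T_f$ stays on the curve. In higher dimensions it can miss the curve by a distance of order $\eta^2LB$, and oscillations at that scale can escape detection.

### B. Stability Analysis

**Theorem 1** (Gradient drift from meta-gradient drift). *Let $s\le1/100$ and $f,g\in\mathcal F_d(B,L,\rho)$. Then*
$$\Gamma\le30\Delta+45Bs^2\min\{1,45\kappa\}. \tag{2}$$
*If $d=1$, then $\Gamma\le15\Delta$, and so $\Omega_1=0$.*

*Proof.* See Appendix A.

For fixed $B,L,\rho$, the floor in (2) has order $\eta^4$. This order cannot be improved, even if 30 is replaced by a larger constant.

**Proposition 1** (Optimality of the floor). *Fix $d\ge2$ and $B,L,\rho>0$. There are $c,C>0$ such that, for all small $\eta$, some $f,g\in\mathcal F_d(B,L,\rho)$ have $\Gamma\ge c\eta^4$ and $\Delta\le C\eta^{9/2}$.*

*Proof.* See Appendix B.

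## IV. Construction of Invisible Drift

### A. Overview and Rationale

We now seek exact equality $F=G$. Take $\eta=1$ and $d=2$, with coordinates $(x,y)$, and small parameters satisfying $\delta^2\le\varepsilon\le\delta$. Put
$$X=x/\delta,\quad w=(X,y),\quad \nabla=(\partial_X,\partial_y),\quad D=(\partial_X,\delta^2\partial_y).$$
Write $f=y+\delta^2\phi(w)$ and $g=f+\delta^2h(w)$, and set
$$A=(A_1,A_2)=D\phi,\qquad Z_t=w-(0,1)-A(w)-tDh(w).$$
In these coordinates $T_f=Z_0$ and $T_g=Z_1$. Thus $G-F=\delta^2[h(Z_1)+\phi(Z_1)-\phi(Z_0)-h_y]$, and $F=G$ is equivalent to
$$h_y+\Big(\int_0^1A(Z_t)\,dt\Big)\cdot\nabla h=h(Z_1). \tag{3}$$
The part linear in $h$ is $\mathcal L_Ah=h_y+A(Z_0)\cdot\nabla h-h(Z_0)$, and $\mathcal L_0=\mathcal L$.

We solve (3) in the direction of increasing $y$, in three phases:

1. A wave $h$ emerges from the minimizers of $f$ and grows exponentially.
2. A slightly corrugated band in $f$ converts it into a decaying wave.
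3. Ever smaller corrections of $f$ cancel the growth that the nonlinear terms would restart.

Let $\|h\|_{j,y}$ be the largest supremum of a partial derivative of order at most $j$ on $\mathbb R\times[y-2,y]$. We write $\|h\|_j$ for the same norm on the whole domain considered, and $h^-(X,y)=h(X,y-1)$. *Smooth* means that every derivative is bounded on bounded ranges of $y$. Constants $c,C,C_j$ never depend on $\delta$ or $\varepsilon$.

### B. Components of the Construction

Let $\lambda_0=0.5671\ldots$ be the real root of $\lambda=e^{-\lambda}$. For any complex root $\lambda$, define
$$P_\lambda v(y)=e^{-\lambda y}v(y)+\lambda\int_{y-1}^ye^{-\lambda t}v(t)\,dt,\qquad \Pi v=e^{\lambda_0y}P_{\lambda_0}v .$$
Differentiation gives
$$(P_\lambda v)'=e^{-\lambda y}\mathcal Lv,\qquad(\Pi v)'=\lambda_0\Pi v+\mathcal Lv. \tag{4}$$
Thus $\Pi v$ measures the growing part of $v$.

**Lemma 1** (Delay equation). *There are a nonreal root $\lambda_1=-\alpha+i\omega$ with $\alpha>0$, and a number $\alpha'>\alpha$, such that for $y\ge y_0$,*
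$$|v(y)|\le|\Pi v(y)|+Ce^{-\alpha(y-y_0)}\sup_{[y_0-1,y_0]}|v|+C\int_{y_0}^ye^{-\alpha(y-t)}|\mathcal Lv(t)|\,dt. \tag{5}$$
*If $\mathcal Lv=0$ for $y\ge y_0$, then*
$$v(y)=\sum_{\lambda\in\{\lambda_0,\lambda_1,\bar\lambda_1\}}\frac{P_\lambda v(y_0)}{1+\lambda}e^{\lambda y}+O\Big(e^{-\alpha'(y-y_0)}\sup_{[y_0-1,y_0]}|v|\Big). \tag{6}$$

*Proof.* See Appendix C.

**Lemma 2** (Continuation). *Let $A$ be smooth for $y\ge y_0-2$, with $\|A\|_2\le M$ and $|A_2|\le1/8$. Let $h$ be smooth for $y_0-2\le y\le y_0$ and solve (3) near $y=y_0$. Then $h$ continues as a smooth solution as long as $\|h\|_{2,y}<c_M$. For $K\ge2$,*
$$\|h\|_{K,y}\le\|h\|_{K,y_0}+\int_{y_0}^y\Big[\big(2+C(\|A\|_{2,t}+\|h\|_{2,t})\big)\|h\|_{K,t}+C\|h\|_{2,t}\|A\|_{K,t}\Big]dt, \tag{7}$$
*where $C=C(K,M)$. Moreover, every smooth $v$ satisfies*
$$\|v\|_{K,y}\le C'\big(\|v\|_{K,y_0}+\|\mathcal L_Av\|_{C^K(\mathbb R\times[y_0,y])}\big), \tag{8}$$
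*where $C'$ depends only on $K$ and on bounds for $y-y_0$ and $\|A\|_K$.*

*Proof.* See Appendix D.

The next three lemmas supply the three phases.

**Lemma 3** (Emergence of the wave). *Let $p\ge4$ be even and let $\sigma\in(0,1)$ solve $(1-\sigma)^{p-1}=\sigma p$. Put $z=1+\sigma y$ and $f=y+\sigma y^2/2$. For small $\varepsilon$ there is a $C^\infty$ function $h$ on $|z|<1$, even in $z$, such that $f$ and $f+\delta^2h$ have the same meta-function there, and*
$$\|h-\varepsilon z^p\cos X\|_j\le C_j\varepsilon^2\quad\text{on }|z|\le1-\sigma.$$
*The constants and the threshold for $\varepsilon$ are independent of $p$.*

*Proof.* See Appendix E.

**Lemma 4** (Conversion to a decaying wave). *There are $Y_0>0$, a real $\psi(x,y)$ and a complex $u(x,y)$, both smooth, periodic in $x$ and affine in $\delta$, with the following properties for small $\delta$.*

1. *$\psi$ is supported in $0<y<Y_0$, and $u=e^{\lambda_0y}$ for $y\le0$.*
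2. *For $A=(\psi_x,\delta\psi_y)(\delta X,y)$, the wave $h_1=\varepsilon\operatorname{Re}(e^{iX}u(\delta X,y))$ satisfies $\|\mathcal L_Ah_1\|_j\le C_j\varepsilon\delta^2$.*
3. *For $y\ge Y_0+2$, we have $\mathcal Lu=\Pi u=0$ and, with all derivatives,*
$$u=c_+(x)e^{\lambda_1y}+c_-(x)e^{\bar\lambda_1y}+O(e^{-\alpha'y}),\qquad|c_+|^2-|c_-|^2\ge c>0.$$

*Proof.* See Appendix F.

The decaying wave has size $m(y)=\varepsilon e^{-\alpha y}$. A correction $\delta^2k$ of both losses acts on it through the bilinear part of (3),
$$\mathcal B(h,k)=Dk^-\cdot\nabla h+Dk\cdot\nabla h^-.$$

**Lemma 5** (Cancelling the growing part). *There is $Y\ge Y_0+2$ such that the following holds for small $\delta$. For every $y_*\ge Y$ and every smooth real $r(X)$, there is a smooth real $k$, supported in $y_*<y<y_*+1$, with*
$$\int e^{-\lambda_0(y-y_*)}\mathcal B(h_1,k)\,dy=r,\qquad\|k\|_{j+1}\le C_j\frac{\|r\|_j}{m(y_*)}\quad(j\ge0). \tag{9}$$

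*Proof.* See Appendix G.

The gain of one derivative in (9) lets us repeat the correction indefinitely.

**Proposition 2** (An exact pair). *For small $\delta$ and $\delta^2\le\varepsilon\le\delta$, there are $f,g\in C^\infty(\mathbb R^2)$, bounded below, with $F=G$ for $\eta=1$ and $\Gamma\ge\varepsilon\delta/2$. Their first, second and third derivatives in $(x,y)$ are bounded by $2$, $C\delta$ and $C\varepsilon/\delta$, respectively.*

*Proof.* See Appendix H.

### C. Size of the Invisible Drift

Rescaling Proposition 2 yields our main result.

**Theorem 2** (Invisible drift at every step size). *For every $d\ge2$ and all $\eta,B,L,\rho>0$, there are $C^\infty$ losses $f,g\in\mathcal F_d(B,L,\rho)$ with $F=G$ everywhere and*
$$\Gamma\ge cB\min\{s,\kappa,1\}^2\min\{\kappa,1\},$$
*where $c>0$ is absolute. If $s\le\min\{\kappa,1/100\}$, then, with absolute constants,*
$$\Omega_d=\Theta\big(Bs^2\min\{\kappa,1\}\big).$$

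*Proof.* See Appendix I.

**Main takeaways.** For $d\ge2$, no positive step size makes the meta-function identify the loss. Without a prescribed Lipschitz constant for the Hessian ($\rho=\infty$), the largest invisible drift is $\Theta(\eta^2L^2B)$ for $\eta L\le1/100$.

The change affects performance. When $F=G$, the excess loss of the outdated model is $g(T_fw)-g(T_gw)=(g-f)(T_fw)$, which is positive for some $w$ in our example. Theorem 1 shows that the effect is small for small steps. A scheduler that needs a guarantee on personalized models can use the right side of (2) in place of $\Delta$.

## V. Conclusion and Future Work

For small steps, the meta-function determines the loss in dimension one. In every higher dimension it fails to do so at every step size, although for small steps it controls the gradient up to a dimension-free floor.

Two questions remain. First, for fixed $B,L,\rho$ and $\eta\to0$, we only obtain $c\eta^6\le\Omega_d\le C\eta^4$. Proposition 1 reaches order $\eta^4$ with a relatively negligible $\Delta$, but not with $\Delta=0$. Second, our examples are specially built non-convex losses. We do not know whether convex losses or standard network architectures admit invisible drift at small steps.

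## Appendix A: Proof of Theorem 1

Let $E$ be a bounded vector-valued $C^1$ function on $\mathbb R$, with $\mathcal LE$ bounded. Integrating (4) from $+\infty$ gives $\|\Pi E\|_\infty\le\|\mathcal LE\|_\infty/\lambda_0$. Also, $\Pi$ is the identity plus a convolution of mass $(1-\lambda_0)/\lambda_0<1$. Therefore
$$\|E\|_\infty\le\frac{\|\mathcal LE\|_\infty}{2\lambda_0-1}\le7.5\|\mathcal LE\|_\infty. \tag{10}$$

Replacing $f,g$ by $\eta f,\eta g$, we may assume $\eta=1$, so that $L=s$ and $\rho B=\kappa$. Put $r=\nabla f-\nabla g$ and $V=\nabla f\circ T_f$. The chain rule gives
$$\nabla F-\nabla G=-(\nabla r)V+(I-\nabla^2g)\big[r\circ T_f+\nabla g\circ T_f-\nabla g\circ T_g\big].$$
Since $\|T_f-T_g\|\le\Gamma$, it follows that
$$\|(\nabla r)V-r\circ T_f\|\le\Delta+s(2+s)\Gamma. \tag{11}$$

Let $\gamma'=V(\gamma)$. Such a curve passes through every point and exists for all times. For $t'\in[t-1,t]$, we have $\|T_f\gamma(t')-\gamma(t)\|\le B(1+t-t')$. Hence
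$$\|T_f\gamma(t)-\gamma(t-1)\|=\Big\|\int_{t-1}^t\big[\nabla f(T_f\gamma(t'))-\nabla f(\gamma(t))\big]dt'\Big\|\le\tfrac32sB. \tag{12}$$
Apply (10) to $E=r\circ\gamma$, take the supremum over curves, and absorb the multiple of $\Gamma$. This gives
$$\Gamma\le15\Delta+22.5\,sB\operatorname{Lip}(r).$$
The bound $\operatorname{Lip}(r)\le2s$ yields $\Gamma\le15\Delta+45Bs^2$. A central difference gives $\operatorname{Lip}(r)\le\Gamma/t+\rho t$ for every $t>0$, so also $\operatorname{Lip}(r)\le2\sqrt{\rho\Gamma}$. Young's inequality then yields $\Gamma\le30\Delta+45^2Bs^2\kappa$. This proves (2).

Now let $d=1$, $w=\gamma(t)$ and $b=|f'(w)|$. If $b=0$, the left side of (12) vanishes. Otherwise, $|V-f'(w)|\le4sb$ on $I=[w-2b,w+2b]$. Thus $\gamma$ stays in $I$ during $[t-1,t]$, and the left side of (12) is at most $4sb$. By (11),
$$|r'|\le\frac{\Delta+(1+s)^2\Gamma}{(1-4s)b}\quad\text{on }I.$$
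In both cases,
$$|\mathcal LE|\le\Delta+s(2+s)\Gamma+\frac{4s}{1-4s}\big(\Delta+(1+s)^2\Gamma\big)\le1.042\Delta+0.063\Gamma.$$
Now (10) gives $\Gamma\le15\Delta$. ∎

## Appendix B: Proof of Proposition 1

It suffices to take $d=2$. Choose a smooth $f\in\mathcal F_2(B/2,L/2,\rho/2)$ equal to $axy$ on the disc of radius 2, for a fixed small $a>0$. Put $\mu=\eta a$, $V=\nabla f\circ T_f$, $I=x^2-y^2$ and $\Phi=\theta_1I/\mu^2+\theta_2y/\mu$. Near $w_0=(1,0)$, direct calculation gives
$$\Phi\circ T_f-\Phi=-\theta_1I-\theta_2x,\qquad\eta V\cdot\nabla\Phi=-2\theta_1I+\theta_2(x-\mu y).$$
Choose $\theta_1,\theta_2$ so that these equal $\pi/2$ and $1$ at $w_0$. Then $\theta_1=-(1+\pi/2)/3\ne0$.

Let $\chi$ be a fixed bump function rescaled to radius $\sqrt\mu$ around $w_0$. Set $h=a'\mu^6\chi\cos\Phi$ and $g=f+h$. Since $\nabla^jh=O(a'\mu^{6-2j})$, a small fixed $a'$ ensures $g\in\mathcal F_2(B,L,\rho)$. Also, $\Gamma\ge c\mu^4$.

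The part of $G-F$ linear in $h$ is $a'\mu^6\operatorname{Re}(e^{i\Phi}b)$, where
$$b=(\chi\circ T_f)e^{i(\Phi\circ T_f-\Phi)}-i\chi\,\eta V\cdot\nabla\Phi-\eta V\cdot\nabla\chi.$$
Since $e^{i\pi/2}=i$, we have $b=O(\mu^{1/2})$ and $\nabla b=O(\mu^{-1/2})$. This part therefore has gradient $O(\mu^{9/2})$. The remainder is $a\eta^2h_xh_y+h\circ T_g-h\circ T_f$, whose gradient is $O(\mu^7)$. ∎

## Appendix C: Proof of Lemma 1

The roots of $\lambda=e^{-\lambda}$ are the infinitely many values of the Lambert function at 1. They are simple and satisfy $|\lambda|=e^{-\operatorname{Re}\lambda}$. Hence each right half-plane contains finitely many roots, and each vertical line contains at most one conjugate pair.

If $\operatorname{Re}\lambda\ge0$, then $|\lambda|\le1$, and $\operatorname{Im}\lambda=-e^{-\operatorname{Re}\lambda}\sin(\operatorname{Im}\lambda)$ forces $\lambda=\lambda_0$. Let $\lambda_1,\bar\lambda_1$ be the rightmost remaining pair. Choose $\alpha'>\alpha$ so that all further roots have real part below $-\alpha'$.

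The fundamental solution $E$, which vanishes for $t<0$, has Laplace transform $1/(\lambda-e^{-\lambda})$. Its residue expansion [15, Ch. 4] is
$$E(t)=\sum_{\lambda\in\{\lambda_0,\lambda_1,\bar\lambda_1\}}\frac{e^{\lambda t}}{1+\lambda}+O(e^{-\alpha't}),\qquad t\ge-1.$$
Variation of constants gives
$$v(y)=E(y-y_0)v(y_0)+\int_{y_0-1}^{y_0}E(y-t-1)v(t)\,dt+\int_{y_0}^yE(y-t)\mathcal Lv(t)\,dt.$$
By (4), the term of $E$ indexed by $\lambda$ contributes $e^{\lambda y}P_\lambda v(y)/(1+\lambda)$. Keeping only $\lambda_0$ proves (5), and keeping all three proves (6). ∎

## Appendix D: Proof of Lemma 2

For small $c_M$, the second coordinate of $Z_t$ lies in $[y-5/4,y-3/4]$. Apply $\partial^\gamma$, with $|\gamma|\le K$, to (3). Collecting the derivatives of $h$ of order $|\gamma|+1$ gives
$$V\cdot\nabla\partial^\gamma h=(\partial^\gamma h)(Z_1)+R_\gamma,\qquad V=(0,1)+\int_0^1A(Z_t)\,dt+O_M(\|h\|_{1,y}).$$
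In particular, $V_2\ge1/2$.

Each term of $R_\gamma$ is a product of at least two derivatives of $A$ or $h$, including one of $h$. Their orders $n_i$ satisfy
$$\sum_i(n_i-2)_+\le K-2. \tag{13}$$
To check this, recall that an $n$-th derivative of $\Phi(Z_t)$ is a sum of terms $\nabla^j\Phi(Z_t)\prod_{i=1}^j\partial^{\gamma_i}Z_t$ with $\sum(|\gamma_i|-1)=n-j$. Each $\partial^{\gamma_i}Z_t$ contributes at most $|\gamma_i|-1$ to (13). Suppose $l$ derivatives fall on the explicit factor $\nabla h$ in (3), with $l=0$ for $h(Z_1)$. The total is then at most $K-\min(j,2)-\min(l,1)$.

This proves (13) unless $j=0$ or $(j,l)=(1,0)$. In those cases, the terms with $|\gamma|+1$ derivatives on $h$ belong to $V$. The others contain $\partial^\gamma A$ and first derivatives only, so they also satisfy (13).

For $K>2$, apply the interpolation inequality
$$\|v\|_{2+n}\le C\|v\|_2^{1-n/(K-2)}\|v\|_K^{n/(K-2)}$$
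on the strip to each factor. For $K=2$ no interpolation is needed. We obtain
$$|R_\gamma|\le C\big[(\|A\|_{2,y}+\|h\|_{2,y})\|h\|_{K,y}+\|h\|_{2,y}\|A\|_{K,y}\big].$$
Integration along the curves of $V/V_2$ proves (7). The same computation for $\mathcal L_A$, followed by Grönwall's inequality, proves (8).

For $y$ near $y_0$, the right side of (3) evaluates $h$ only where it is already known. Thus (3) is a first-order equation $H(w,\nabla h)=0$, with $H$ smooth and the line $y=y_0$ noncharacteristic. The method of characteristics [16, Sec. 3.2] gives a unique smooth local solution with the given values of $h$ and $\nabla h$ on that line. It exists on a full strip because the data are uniformly bounded, and uniqueness identifies it with the old $h$ below the line.

While $\|h\|_{2,y}<c_M$, (7) bounds every derivative on finite ranges of $y$. The solution therefore extends smoothly to any finite endpoint and can be continued from there. ∎

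## Appendix E: Proof of Lemma 3

The equation for $\sigma$ and Bernoulli's inequality give $1/2\le\sigma p\le1$.

Let $\mathcal W$ be the Banach algebra of series $\sum c_{jn}z^je^{inX}$ with $j\ge0$ even and $(p-2)|n|\le j$, normed by $\sum|c_{jn}|$. Let $\mathcal H$ consist of the series with $j\ge p$ even and $(p-2)|n|\le j-2$, normed by $\|h\|=\sum(j/p)|c_{jn}|$. In $\mathcal H$ we have $|n|\le2j/p$. Hence $h_X$ and $\mathsf Eh=\sigma h_z/z$ lie in $\mathcal W$, with norms at most $2\|h\|$ and $\|h\|$.

We have $f=(z^2-1)/(2\sigma)$ and $T_g(X,z)=(X-h_X,\ z(1-\sigma-\delta^2\sigma\mathsf Eh))$. Thus $F=G$ reads
$$\sum\mu_jc_{jn}z^je^{inX}=\mathcal N(h),\qquad\mu_j=\sigma(1-\sigma)j-(1-\sigma)^j,$$
where
$$\mathcal N(h)=\tfrac12\delta^2\sigma z^2(\mathsf Eh)^2+\sum c_{jn}z^je^{inX}\Big[(1-\sigma-\delta^2\sigma\mathsf Eh)^je^{-inh_X}-(1-\sigma)^j\Big].$$

For $\|h\|\le1/10$, the first product in the bracket has norm at most $e^{-0.9\sigma j+0.4j/p}\le e^{-\sigma j/10}$. So $\mathcal N$ is holomorphic from this ball to $\mathcal W$ and is bounded by an absolute constant. It vanishes to second order at zero. Cauchy's estimates give $\|\mathcal N(h)\|_{\mathcal W}\le C\|h\|^2$ and $\|\mathcal N'(h)\|\le C\|h\|$ on a smaller ball.

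Every monomial of $\mathcal N(h)$ has $j\ge2p-2$ and $(p-2)|n|\le j-2$. We have $\mu_p=0$, while
$$\mu_j\ge\sigma(1-\sigma)(j-p)\ge j/(8p)\qquad(j\ge2p-2).$$
Division by $\mu_j$ therefore maps these series into $\mathcal H$, with norm at most 8. The contraction principle gives a real solution $h=\varepsilon z^p\cos X+\tilde h$ with $\|\tilde h\|\le C\varepsilon^2$.

Finally, for $|z|\le1-\sigma$ and $b\le j$,
$$|\partial_X^a\partial_y^b(z^je^{inX})|\le(4\sigma j)^a(\sigma j)^be^{-\sigma(j-b)}\le C_{a,b}.$$
This gives the derivative bounds. ∎

## Appendix F: Proof of Lemma 4

In this appendix, gradients refer to $(x,y)$. Substitution shows that $e^{-iX}\mathcal L_A(e^{iX}u)$ equals
$$\mathcal R(\delta,\psi,u)=u_y+i\psi_x(Z)u+\delta\nabla\psi(Z)\cdot\nabla u-e^{-i\psi_x}u(Z),$$
where $Z=(x,y-1)-\delta\nabla\psi$. At $\delta=0$, with $a=\psi_x$, we obtain one delay equation for each $x$:
$$u_y+ia^-u=e^{-ia}u^-,\qquad u=e^{\lambda_0y}\ \text{for }y\le0. \tag{14}$$
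If $a$ has compact support in $y$, each $P_\lambda u$ is eventually constant. We call this constant its *final value*.

**Step 1: An averaged equation.** Consider $U'=\zeta U^-$ with the same history. Take $\zeta=-3/4$ until the first zero $y_1$ of $U$. On $[0,1]$, the function $U=1-\frac34(e^{\lambda_0y}-1)$ is concave, with $0.42<U(1)<0.43$. Thus $U(1)-\frac34\int_0^1U<0$, and $y_1\in(1,2)$.

Exponentials are linearly independent. We can therefore choose complex $\varphi_0,\varphi_1\in C_c^\infty(y_1,y_1+1)$ with
$$\int e^{-\lambda t}\varphi_j(t)\,dt=\mathbf 1_{\{\lambda=\lambda_j\}},\qquad\lambda\in\{\lambda_0,\lambda_1,\bar\lambda_1\}.$$
On $(y_1,y_1+1)$, set $\zeta=\nu(\varphi_1+\beta\varphi_0)/U^-$, where $\nu>0$ is small and $\beta\in\mathbb C$ has $|\beta|\le1$. Set $\zeta=1$ afterwards. Integration by parts gives $P_\lambda U(y_1+1)=\int_{y_1}^{y_1+1}e^{-\lambda t}U'\,dt$. The final values for $\lambda_0,\lambda_1,\bar\lambda_1$ are thus $\nu\beta,\ \nu,\ 0$.

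**Step 2: Realizing $\zeta$ as an average.** Let $\langle\cdot\rangle$ denote the mean over a $2\pi$-periodic variable $\vartheta$. We construct a real $\Theta(y,\vartheta;\beta)$ with $\langle\Theta\rangle=0$ and $\langle e^{-i\Theta}\rangle=\zeta$.

Take a smooth odd periodic function equal to $\pm\pi$ outside a small set. By continuity, suitable multiples of it realize $\zeta=-3/4$ and $\zeta=0$. Call the second multiple $\Theta_0$. Both $\cos\Theta_0$ and $\sin\Theta_0$ have mean zero. The map
$$(t_1,t_2)\mapsto\big\langle e^{-i(\Theta_0+t_1\cos\Theta_0+t_2\sin\Theta_0)}\big\rangle$$
has nonzero partial derivatives $-i\langle\cos^2\Theta_0\rangle$ and $-\langle\sin^2\Theta_0\rangle$ at the origin. Its local inverse realizes all small $\zeta$ smoothly, and we fix $\nu$ accordingly. Put $\Theta=0$ outside $(0,y_1+1)$. Then $\Theta$ is smooth apart from three jumps in $y$.

**Step 3: Two further parameters.** Let $b=(b_1,b_2)$ be smooth, real and compactly supported in $y>y_1+2$. For $\theta\in\mathbb R^2$, let $S(\beta,\theta)$ be the final value of $P_{\lambda_0}U$ for
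$$U'+i(\theta\cdot b)^-U=\zeta e^{-i\theta\cdot b}U^-. \tag{15}$$
Then $S(\beta,0)=\nu\beta$, and (4) gives
$$\partial_{\theta_j}S(0,0)=-i\int e^{-\lambda_0y}b_j(y)\big[U(y-1)+\lambda_0U(y+1)\big]dy.$$
We have $\lambda_1+\lambda_0/\lambda_1\ne0$, since $\lambda_1$ is not purely imaginary. By (6), the bracket is therefore asymptotic to a nonzero multiple of $e^{\lambda_1y}$, so its argument rotates. Narrow bumps $b_1,b_2$ at suitable points make $\partial_\theta S(0,0):\mathbb R^2\to\mathbb C$ invertible.

**Step 4: Fast oscillations.** Let $0\le\chi_N\le1$ be smooth cutoffs that vanish near the three jumps and tend to 1 elsewhere. In (14), take
$$a=\chi_N(y)\,\Theta(y,Ny+x;\beta)+\theta\cdot b(y). \tag{16}$$
Let $S_N(x,\beta,\theta)$ be the final value of $P_{\lambda_0}u$. We claim that $S_N\to S$, together with first derivatives in $(\beta,\theta)$, uniformly in $x$ and in $(\beta,\theta)$ near zero.

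Take any convergent sequence of arguments as $N\to\infty$. The coefficients $a$ and $e^{-ia}$, and their parameter derivatives, are bounded. By the Riemann–Lebesgue lemma, they converge weakly in $y$ to their $\vartheta$-averages. The solutions and their parameter derivatives are uniformly Lipschitz on bounded intervals. Every subsequential uniform limit therefore solves (15) or its differentiated version. Uniqueness for these equations proves the claim. The other final values converge for the same reason.

**Step 5: Exact cancellation.** Let $\mathcal C_0$ be the space of continuous $2\pi$-periodic functions $\theta(x)\in\mathbb R^2$ with mean zero. Consider
$$(\beta,\theta(\cdot))\mapsto S_N(\cdot,\beta,\theta(\cdot)),$$
as a map from $\mathbb C\times\mathcal C_0$ to the continuous periodic complex functions. These maps converge in $C^1$ near zero. Their limit vanishes at zero and has the invertible derivative $(\beta,\theta)\mapsto\nu\beta+\partial_\theta S(0,0)\theta$.

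By the inverse function theorem, for large $N$ there is a zero, tending to the origin, at which the derivative is invertible. Fix such an $N$. Since $\partial_\theta S_N$ is invertible, $\theta(x)$ is smooth.

Now (16) has mean zero in $x$, so $\psi_0=\int_0^xa\,dx'$ is periodic. For every $x$, the solution $u_0$ of (14) has final values satisfying
$$P_{\lambda_0}u_0=0,\qquad|P_{\lambda_1}u_0|\ge2\nu/3,\qquad|P_{\bar\lambda_1}u_0|\le\nu/3.$$

**Step 6: First-order correction.** Let $\tilde u$ vanish for $y\le0$ and solve
$$\mathcal R(0,\psi_0,\tilde u)=-\partial_\delta\mathcal R(0,\psi_0,u_0).$$
By Step 5, some variation of $(\beta,\theta(\cdot))$ produces a first variation $\dot u$ of $u_0$ for which $P_{\lambda_0}(\tilde u+\dot u)$ has final value zero. This variation is smooth, again because $\partial_\theta S_N$ is invertible. Let $\psi_1$ be the corresponding variation of $\psi_0$, and put
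$$\psi=\psi_0+\delta\psi_1,\qquad u=u_0+\delta(\tilde u+\dot u).$$
Then $\mathcal R(\delta,\psi,u)$ is smooth in $\delta$ and vanishes to second order at $\delta=0$. It is periodic in $x$ and supported in a fixed range of $y$. This proves properties 1 and 2. Property 3 follows from (6), applied to $u$ and its derivatives. ∎

## Appendix G: Proof of Lemma 5

After a shift of variable, the integral in (9) is
$$\int_0^1e^{-\lambda_0t}(Dk\cdot\nabla H)(X,y_*+t)\,dt,\qquad H=h_1(X,y-1)+\lambda_0h_1(X,y+1).$$
By Lemma 4, $H=\varepsilon\operatorname{Re}(\mu\,b(X)e^{\lambda_1y})+O(\varepsilon e^{-\alpha'y})$, where
$$\mu=\lambda_1+\lambda_0/\lambda_1\neq0,\qquad b=c_+(\delta X)e^{iX}+\overline{c_-(\delta X)}e^{-iX}.$$
Choose $\chi\in C_c^\infty(0,1)$ with $\int e^{(\lambda_1-\lambda_0)t}\chi\,dt=2/\mu$ and $\int e^{(\bar\lambda_1-\lambda_0)t}\chi\,dt=0$. For a complex function $\xi(X)$, take
$$k=\operatorname{Re}\big(\xi(X)e^{-i\omega y_*}\chi(y-y_*)\big).$$
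The integral becomes $m(y_*)\operatorname{Re}(q\xi'+\tilde q\xi)$. Here $q=b'+O(e^{-(\alpha'-\alpha)y_*})$ and $\tilde q=O(\delta^2)$, with all derivatives.

We have $\operatorname{Im}(\overline{b'}b'')=|c_+|^2-|c_-|^2+O(\delta)$. For large $Y$ and small $\delta$, both $|q|$ and $J=\operatorname{Im}(\bar q(q'-\tilde q))$ are therefore bounded below by a positive constant. Define
$$\xi_0(X)=\frac1{m(y_*)}\int_0^\infty e^{-t}\frac{r(X-t)}{q(X-t)}\,dt,\qquad r_1=\operatorname{Re}\big((q-\tilde q)\xi_0\big).$$
Since $\xi_0'+\xi_0=r/(m(y_*)q)$, we have
$$\|\xi_0\|_{j+1}\le C_j\frac{\|r\|_j}{m(y_*)},\qquad\operatorname{Re}(q\xi_0'+\tilde q\xi_0)=\frac r{m(y_*)}-r_1.$$
For any real function $a$, the choice $\xi=i\bar qa$ gives $\operatorname{Re}(q\xi'+\tilde q\xi)=Ja$. Thus $\xi=\xi_0+i\bar qr_1/J$ proves (9). ∎

## Appendix H: Proof of Proposition 2

Fix $K\ge8$ such that $\theta=3/(K-2)$ satisfies $\theta(4+2\alpha)\le\alpha/4$. We will choose a stage length $\tau$, then a constant $H$, and finally the upper bound on $\delta$.

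**Step 1: The solution up to height $Y$.** In Lemma 3, $\sigma p\to\lambda_0$ as $p\to\infty$. Choose $p$ so large that $\sigma\le\varepsilon$ and $\|z^p-e^{\lambda_0y}\|_{4,-1}\le\varepsilon$. Let $\chi$ be a fixed cutoff equal to 1 for $y\le-1$ and to 0 for $y\ge0$. For $y\ge-1/\sigma$, put
$$f=y+\tfrac12\sigma y^2\chi(y)+\delta\psi(x,y)+\delta^2k(X,y),\qquad g=f+\delta^2h, \tag{17}$$
where $k$ will be supported in $y>Y$.

Lemma 3 defines $h$ for $y\le-1$. On $[-3,Y]$, all derivatives of $A$ are uniformly bounded and $A_2=O(\delta)$. Lemma 2 thus continues $h$ to height $Y$, with $\|h\|_{K,y}\le C\varepsilon$.

On $[-1,Y]$, Taylor expansion of (3) gives $\|\mathcal L_Ah\|_4\le C\varepsilon^2$. Lemma 4 gives $\|\mathcal L_Ah_1\|_4\le C\varepsilon(\delta^2+\sigma)\le C\varepsilon^2$. Set $v=h-h_1$. Since $\|v\|_{4,-1}\le C\varepsilon^2$, (8) yields
$$\|v\|_{4,Y}\le C\varepsilon^2. \tag{18}$$

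**Step 2: The corrections.** Let $\tau\ge3$, $y_n=Y+n\tau$ and $m_n=m(y_n)$. On reaching $y_n$, take $k_n$ from Lemma 5 with $y_*=y_n$ and $r=\Pi h(\cdot,y_n)=\Pi v(\cdot,y_n)$. Set $k=\sum_nk_n$. Adding $k_n$ does not affect (3) below $y_n$.

For $y\ge Y$ we have $A=Dk$, and Taylor expansion of (3) gives
$$\mathcal Lv=-\mathcal B(h,k)+Q. \tag{19}$$
Suppose $\|h\|_{6,y},\|k\|_{6,y}\le1$. For $j\le4$, the derivatives of order at most $j$ of $\mathcal B(h,k)$ and $Q$ at height $y$ are bounded, respectively, by
$$C\|h\|_{j+1,y}\|k\|_{j+1,y}\quad\text{and}\quad C\|h\|_{j+2,y}\big(\|h\|_{j+2,y}+\|k\|_{j+2,y}^2\big). \tag{20}$$
By (4) and the choice of $k_n$,
$$\Pi v(y_{n+1})=\int_{y_n}^{y_{n+1}}e^{\lambda_0(y_{n+1}-y)}\big[Q-\mathcal B(v,k_n)\big]dy. \tag{21}$$

We claim that the solution continues for all $y\ge Y$, with
$$\|v\|_{4,y}\le\varepsilon^{1/2}m(y),\qquad\|k_n\|_3\le Hm_n. \tag{22}$$
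By (18) and (9), these bounds hold initially if $H$ is large and $\delta$ is small. Assume that they hold up to some height. The following estimates apply up to that height.

**Step 3: High derivatives.** By (22), $\|h\|_{4,y}\le Cm(y)$. For small $\delta$, the coefficient of $\|h\|_{K,t}$ in (7) is at most 3. By (9), $\|k_n\|_{K+1}\le C_K\|h\|_{K,y_n}/m_n$, and $k_n$ enters (7) only on $[y_n,y_n+3]$. Grönwall's inequality gives
$$\|h\|_{K,y}\le C_Ke^{3(y-y_n)}\|h\|_{K,y_n},\qquad y_n\le y\le y_{n+1},$$
with $C_K$ independent of $\tau$ and $H$. Fix $\tau$ so that $C_K\le e^\tau$. Then
$$\|h\|_{K,y}\le C\varepsilon e^{4y},\qquad\|k_n\|_{K+1}\le Ce^{(4+\alpha)y_n}.$$
Interpolate these with the bounds on $\|h\|_{4,y}$ and $\|k_n\|_3$. The exponents are $2/(K-4)\le\theta$ and $\theta$. Our choice of $K$ gives
$$\|h\|_{6,y}\le C\varepsilon e^{-3\alpha y/4},\qquad\|k_n\|_6\le C_Hm_n^{3/4}. \tag{23}$$

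**Step 4: Closing the estimates.** Combine (9), (21) and (20) with $j=2$. This gives
$$\|k_{n+1}\|_3\le C_\tau\big(H\varepsilon^{1/2}+1+C_Hm_n^{1/2}\big)m_{n+1},$$
where $C_\tau$ does not depend on $H$. Taking $H\ge3C_\tau$ and then $\delta$ small propagates the second bound in (22).

Next, use (20) with $j=4$ and (23). The derivatives up to order four of $\mathcal Lv$, and of the bracket in (21), are $O(\varepsilon^{7/4}e^{-3\alpha y/2})$. By (18), (21) and (4), the same bound holds for $\Pi\partial_X^jv$ with $j\le4$.

Now (5) gives $|\partial_X^jv|\le C\varepsilon^{3/4}m(y)$. Derivatives involving $y$ follow from $v_y=v^-+\mathcal Lv$, used at most four times, together with (18). Hence
$$\|v\|_{4,y}\le C\varepsilon^{3/4}m(y)<\varepsilon^{1/2}m(y)$$
for small $\delta$. Continuity and Lemma 2 prove the claim.

**Step 5: Conclusion.** Extend $f$ and $g$ by reflection in $y=-1/\sigma$. They are smooth because they are even in $z$ near that line, and $F=G$ on $\mathbb R^2$ by symmetry.

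We have $\|h\|_3+\|k\|_3\le C\varepsilon$. Each $x$-derivative costs a factor $1/\delta$, and $\sigma\le\varepsilon\le\delta\le\varepsilon/\delta$. Thus (17) gives the stated derivative bounds and shows that both losses are bounded below.

Finally, at $y=-1$,
$$\partial_x(g-f)=-\varepsilon\delta\big(\lambda_0\sin X+O(\varepsilon)\big).$$
Since $\lambda_0>1/2$, we obtain $\Gamma\ge\varepsilon\delta/2$. ∎

## Appendix I: Proof of Theorem 2

For a small absolute constant $c_1$, apply Proposition 2 with
$$\delta=c_1\min\{s,\kappa,1\},\qquad\varepsilon=c_1\delta\min\{\kappa,1\}.$$
These satisfy $\delta^2\le\varepsilon\le\delta$. The resulting pair $\tilde f,\tilde g$ has first three derivatives bounded by $2$, $s$ and $\kappa/2$.

Put $\ell=\eta B/2$ and
$$f(w)=\frac{\ell^2}\eta\,\tilde f\Big(\frac{w_1}\ell,\frac{w_2}\ell\Big),$$
and define $g$ likewise. Both lie in $\mathcal F_d(B,L,\rho)$. Their meta-functions at step $\eta$ are the same rescaling of $\tilde F=\tilde G$, so they coincide. Moreover, $\Gamma\ge B\varepsilon\delta/4$, which is the claimed lower bound. When $s\le\min\{\kappa,1/100\}$, Theorem 1 with $\Delta=0$ gives the matching upper bound. ∎
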